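# Discrete Compositional Generation of Many Modes via Few Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning is used in scientific discovery to find $k$ mutually distant, high-reward objects in a space of size $2^n$. Much effort has gone into designing a soft Bellman operator whose value function, once trained, yields all of them. We ask how many value functions must be trained when each one can be consulted at polynomially many states. Our main result is that any $m$ reward functions with polynomially many levels can be maximized simultaneously from $O(\log m\log(mn))$ scalar value functions. The $k$ best scaffolds can therefore be found exactly with polylogarithmically many trainings. With $b\ge\operatorname{polylog}(kn)$ trainings per round, $\Theta(\log k/\log b)$ rounds are necessary and sufficient. For large $k$ and constant-factor approximation, the number of trainings is $\tilde\Theta(\sqrt n)$ under Hamming distance and $\tilde\Theta(n)$ under a worst-case distance. These lower bounds hold for all monotone operators, all reward shapings and all decoders. The gains come from randomizing the reward. Without this, GFlowNets and every mellowmax variant need $\tilde\Omega(n)$ trainings even for scaffolds, and even if discovered modes are masked.

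## 1 Introduction

Laboratories can test only a few candidate molecules or proteins, and the proxy reward used to select them is imperfect. One therefore wants $k$ candidates that score well and differ from one another (Jain et al., 2022). Since candidates are built one part at a time, the search can be posed as a reinforcement learning (RL) problem.

Generative flow networks (GFNs) address it by sampling in proportion to reward (Bengio et al., 2021). Their appeal is amortization: one model is trained, and many modes are read from it. Jiralerspong et al. (2025) observe that the GFN value *accumulates* over large sets of objects, whereas averaging operators *dilute* isolated good ones. They propose general mellowmax (GM) to balance the two effects, and trajectory general mellowmax (TGM) to train it. Their bounds on these effects concern a single backup. They leave open whether any operator solves the diverse top-$k$ problem.

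We study that question with training treated as an exact oracle. One can always find the best object, mask its neighborhood and train again, at a cost of $k$ trainings. We determine how far amortization can reduce this cost.

**Our contributions:** (1) We prove an **amortization theorem**: $m$ optimization problems on the same construction tree can be solved from polylogarithmically many scalar value functions (Thm. 4.1). (2) We use it to solve the diverse top-$k$ problem with polylogarithmically many trainings for scaffolds and $\tilde O(\sqrt n)$ for Hamming distance (Thm. 4.2). (3) We prove **lower bounds for general operators** (Thms. 5.1 and 5.2). They match our scaffold round complexity up to a constant, and our training counts for Hamming and worst-case distances up to logarithmic factors. They also show that no tuning of GM achieves these gains by itself. Tab. 1 summarizes the results.

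## 2 Related work

Regularized Bellman operators (Geist et al., 2019) correspond to robustness against reward uncertainty (Derman et al., 2021). GM interpolates between the soft Bellman operator, mellowmax (Asadi & Littman, 2017) and soft mellowmax (Gan et al., 2021). Dall'Antonia et al. (2025) train a sequence of GFNs on residual rewards, and GX-Chen et al. (2026) induce diversity through reward uncertainty. Lo et al. (2026) analyze sampling followed by greedy selection; their guarantees need exponentially many samples or a small collision probability. Kumabe (2024) gives oracle algorithms for diverse solutions that are fixed-parameter tractable in $k$ and the separation.

With polynomially many samples, the best worst-case training counts we know of come from two classical methods. Greedy selection (Gonzalez, 1985) gives $k$, and sample-and-prune (Ene et al., 2011; Kumar et al., 2013) gives $\tilde O(n)$.

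Our algorithm uses the min-hash principle (Broder, 1997; Cohen, 1997). Muthukrishnan (2002) lists distinct colors with one range-minimum structure, but each entry must know the previous occurrence of its color, which a terminal reward cannot. Our Hamming algorithm uses random linear objectives, as in perturb-and-MAP (Papandreou & Yuille, 2011) and furthest-neighbor search (Indyk, 2003). Our lower bounds combine round elimination (Miltersen et al., 1998), the square-root bound on the influence of monotone functions (O'Donnell, 2014), and reverse hypercontractivity (Mossel et al., 2006).

## 3 Background and Motivation

**Discrete compositional processes.** Objects are strings $x\in\mathcal X=\{0,1\}^n$, states are prefixes, and an action appends a bit. The reward $R=e^{\Phi}$, where $\Phi$ is the proxy, is discretized to $\{0,\dots,P\}$. Given a pseudometric $d$ and $k\ge2$, the objective of Jiralerspong et al., scaled by $k$ and allowing fewer than $k$ objects, is

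$$\mathrm{OPT}:=\max\Big\{\sum_{x\in C}R(x):\ |C|\le k,\ d(x,y)>\delta\text{ for all distinct }x,y\in C\Big\}.\tag{1}$$

A *scaffold distance* comes from a known partition of $\mathcal X$ into classes, such as molecular scaffolds or the cells of a quality-diversity archive (Mouret & Clune, 2015). It is $0$ within a class and $1$ across classes, and we take $\delta=1/2$.

**Trainings.** A training is specified by a shaping $\psi$ and operators $T_s:\mathbb R^2\to\mathbb R$. It produces the value function

$$v(x)=\psi(x,R(x)),\qquad v(s)=T_s\big(v(s0),v(s1)\big).$$

**Algorithms.** An algorithm may be randomized and works in rounds. In each round it declares one or more trainings and then makes adaptive *lookups*. A lookup returns $R(x)$ at a chosen object, or $v(s)$ at a chosen state for any training declared so far. This covers policy sampling, beam search and tree search. The algorithm has *budget* $N$ if its numbers of trainings, lookups and output objects are each at most $N$.

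We consider two classes of algorithms.

- In a **monotone** algorithm, every $T_s$ is nondecreasing in both arguments, and $\psi$ is arbitrary. Values are read at finite precision: a lookup returns $\rho(v(s))$, for a nondecreasing map $\rho:\mathbb R\to\{1,\dots,N\}$ declared with the training. The class contains every operator $\max_\pi\langle\pi,Q\rangle-\Omega_s(\pi)$, with arbitrary state-dependent regularizers and step rewards.
- In a **blind** algorithm, $T_s$ is symmetric and depends only on the depth of $s$. It need not be monotone, and lookups are exact. The shaping is $\varphi(\mu(x)R(x))$, where $\varphi$ is arbitrary and $\mu(x)=1$ for all but $2^{0.9n}$ objects. The class contains GFNs and GM with any hyperparameters and reward transformation. The factor $\mu$ can mask or penalize Hamming balls of radius $n/4$ around exponentially many objects.

### 3.1 Limitations of operator design

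**Motivating example.** Suppose that $k$ scaffolds have equal rewards, but each contains far more rewarded objects than the next. A GFN samples only the first. Once the first is masked, it samples only the second. The hard max has neither accumulation nor dilution, but it gives the same value to every state leading to a rewarded object. It says nothing about where the rare scaffolds are.

Now rank the scaffolds at random and reward each good object by the rank of its scaffold. The hard max then finds a uniformly random scaffold, regardless of size, but it may find only one. To obtain many, we use independent rankings in different subtrees. The difficulty is to discover suitable subtrees.

| Distance | Blind, lower bound | Monotone, lower bound | Hard max, upper bound |
|---|---|---|---|
| Scaffold | $\Omega(n/\log n)$ | $\Omega(\log n/\log\log n)$ | $O(\log^2n)$ |
| Hamming | $\Omega(n/\log n)$ | $\Omega(\sqrt{n/\log n})$ | $O(\sqrt n\log^3n)$ |
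| Edit | $\Omega(n/\log n)$ | $\Omega(\sqrt{n/\log n})$ | $O(n\log^3n)$ |
| Worst case | $\Omega(n/\log n)$ | $\Omega(n/\log n)$ | $O(n\log^3n)$ |

*Table 1: Trainings needed for Eq. 1 when $k\ge n$ and $k,P,N$ are polynomial in $n$. The first row concerns exact solutions. The others allow constant-factor losses in reward and separation, with $\delta=\Theta(n)$ for Hamming and edit distance.*

## 4 Amortization via Random Rankings

Suppose each object carries a set of *tags* $\chi(x)\subseteq[m]$, computable from $(x,R(x))$. A state $s$ carries the union $\chi(s)$ of the tags of the objects below it. A tag is *found* once we have evaluated an object carrying it.

**Theorem 4.1 (Amortization).** *Let $2\le K\le m$ be integers and $0<\eta<1/2$. There is an algorithm that finds every tag carried by some object, with probability at least $1-\eta$. It uses*

$$O\Big(\frac{\log m}{\log K}\Big)\text{ rounds of }O\Big(K\log K\,\log\frac{mn}{\eta}\Big)\text{ trainings each}$$

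*and $\operatorname{poly}(m,n,\log(1/\eta))$ lookups. Every training uses the hard max and takes values in $\{0,\dots,m\}$.*

Taking $K=2$ and using the pairs $(j,\psi_j(x,R(x)))$ as tags gives the following.

**Corollary 4.1.** *Any $m$ shaped rewards $\psi_1,\dots,\psi_m$ with values in $\{0,\dots,P\}$ can all be maximized exactly, with probability $0.99$, using $O(\log(mP)\log(mPn))$ trainings and polynomially many lookups.*

No relation between the rewards is assumed. Both statements extend to other finite construction processes by encoding each trajectory in $n$ bits.

### 4.1 Rank, refine, harvest

The algorithm maintains a *cut* $\mathcal F$, that is, a set of states containing exactly one prefix of every object. Initially $\mathcal F$ contains only the root. Set

$$S=\Big\lfloor\frac{\ln m}{\ln K}\Big\rfloor+1,\quad p=\lceil8\ln K\rceil,\quad u=\Big\lceil m\ln\frac{2mS}{\eta}\Big\rceil,\quad Z=16(n+1)u,\quad t=\Big\lceil32\ln\frac{6Z^2mSp}{\eta}\Big\rceil.$$

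We run $S$ stages of the following three steps, with the convention $\max\emptyset=0$.

**(1) Rank.** Draw $4Ktp$ independent uniform permutations $\pi_i$ of $[m]$. Train $v_i$ with terminal reward $\max\{\pi_i(a):a\in\chi(x)\text{ not yet found}\}$.

Call $f_0\in\mathcal F$ an *anchor* if it carries an unfound tag. Its *samples* $a_i=\pi_i^{-1}(v_i(f_0))$ are independent and uniform among its unfound tags. A state $s$ below $f_0$ carries $a_i$ exactly when $v_i(s)=v_i(f_0)$, so one lookup tests this.

**(2) Refine.** Treat each anchor $f_0$ separately, in $p$ phases. Each phase uses a fresh block of $4Kt$ samples. Among the current cut states at or below $f_0$, consider those carrying a given unfound tag. The tag is *live* if there are fewer than $u$ of them and none is a complete object. Lookups determine which samples are live.

At the start of a phase, let $H_f$ be the set of live tags carried by the cut state $f$. For every $f$ such that at least $2t$ samples of the block lie in $H_f$, arrange the first $2t$ of them in $t$ pairs. Then perform the following *search* $Z$ times.

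> Pick one sample from each pair, independently and uniformly. Call a state at or below $f$ *good* if it carries at least $3t/4$ of the $t$ picks. List the first $Z$ good states in depth-first order, or all of them if there are fewer.

The good states of a search form a subtree rooted at $f$. Finally, working downwards, replace each listed nonterminal state in the cut by its two children.

**(3) Harvest.** Draw an independent uniform permutation $\pi_f$ for each $f\in\mathcal F$. Train one value function with terminal reward $\max\{\pi_f(a):a\in\chi(x)\}$, where $f$ is the cut state of $x$. Descend greedily from every cut state and evaluate the object reached.

The harvest finds the tags carried by many cut states. Each refinement phase either moves a given object into a cut state with fewer live tags, or spreads many of its state's live tags over the cut.

The pairs serve a specific purpose. A search guided by samples can be led to states that carry those samples and little else. We show that different picks are then led astray at different places, and that these places supply many states rich in tags. The proof is in App. A.

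### 4.2 Diverse generation

**Theorem 4.2.** *Fix $0<\varepsilon<1/2$. Each of the following is achieved with probability $0.9$ by an algorithm that uses only the hard max and has budget polynomial in $n,k,P$. Constants and degrees in (ii) and (iii) depend on $\varepsilon$.*

*(i) For a scaffold distance, Eq. 1 is solved exactly with $O(\log(kP)\log(kPn))$ trainings. If $C\log^2(kPn)\le b\le kP$, for an absolute constant $C$, then $O(\log(kP)/\log b)$ rounds of $b$ trainings also suffice.*

*(ii) For Hamming distance and $\delta\ge2\varepsilon n$, $O(\sqrt n\log^3(kn))$ trainings yield at most $k$ objects, pairwise more than $\delta/2-\varepsilon n$ apart, with total reward at least $(1-\varepsilon)\mathrm{OPT}$.*

*(iii) For any pseudometric, $O(n\log^3(kn))$ trainings yield the same reward guarantee with separation $\delta/2$.*

Part (ii) tags objects by their scores under Gaussian perturbations that add one term per action. This is a random counterpart of the compositional uncertainty of Jiralerspong et al. Part (iii) is a version of sample-and-prune, included for comparison. See App. B for the proofs.

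### 4.3 Training with trajectory constraints

The hard max values above can be obtained from approximate TGM or GFN training. For $\mathtt q\in[0,1]$, $\alpha\ge0$ and $\omega>0$, the GM operator is

$$T(Q)=\tfrac1\omega\ln\big\langle\operatorname{softmax}(\alpha Q)^{\mathtt q},e^{\omega Q}\big\rangle.$$

Given learned vectors $Q_s$ and a scalar $v_0$, let $\hat v(s)$ be $v_0$ plus the sum of $Q_{s'}[a]-T(Q_{s'})$ over the steps $(s',a)$ leading to $s$. The TGM trajectory constraint for the reward $\beta\psi$ reads $\hat v(x)=\beta\psi(x)$.

**Proposition 4.1.** *If $\beta>0$ and $|\hat v(x)-\beta\psi(x)|\le\zeta$ for every object, then every state satisfies*
$$\Big|\hat v(s)-\beta\max_{x\text{ below }s}\psi(x)\Big|\le\zeta+\frac{n\ln2}{\omega}.$$

*Proof.* Since $T$ commutes with adding constants, $\hat v(s)=T(\hat v(s0),\hat v(s1))$. Both weights in $T$ are at most $1$, and that of the larger argument is at least $1/2$. Hence $|T-\max|\le\ln2/\omega$, and the claim follows by induction from the leaves. ∎

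For integer $\psi$ and $\beta>2(\zeta+n\ln2/\omega)$, rounding $\hat v/\beta$ therefore recovers the hard max value exactly.

## 5 Lower Bounds for General Operators

We first show that, in the worst case, each round discovers only one mode for a long time.

**Theorem 5.1 (One mode per round).** *There is an absolute constant $\delta_0>0$, and for every $0<\varepsilon<1$ a constant $c_\varepsilon>0$, such that the following holds for large $n$ and $n\le N\le2^{\sqrt n}$. Take $\delta=n/4$ for Hamming distance and $\delta=\delta_0n$ for edit distance. Consider any of these settings:*

*(i) blind algorithms; Hamming distance, edit distance or a suitable scaffold distance; and $L\le c_\varepsilon n/\log N$;*

*(ii) monotone algorithms with at most $L$ trainings; Hamming or edit distance; and $L\le c_\varepsilon\sqrt{n/\log n}$;*

*(iii) monotone algorithms; a suitable pseudometric and $\delta$; and $L\le c_\varepsilon n/\log N$.*

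*There is a distribution over $\{0,1\}$-valued rewards such that, for every such algorithm with budget $N$ and $r\le L$ rounds, the following holds with probability $0.9$. Some $L+1$ rewarded objects are pairwise more than $\delta$ apart, but the output contains no $r+1$ rewarded objects pairwise more than $\varepsilon\delta$ apart.*

For $k>L$, the algorithm thus obtains at most a fraction $r/(L+1)$ of OPT, even if its separation requirement is relaxed by an arbitrary constant factor.

**Theorem 5.2 (Scaffolds).** *There is an absolute constant $C$ such that the following holds. Let $N\ge\max(n,k)$, $n\ge C\log k\log N$ and $(2br)^{23r}\le k$. There are a scaffold distance with at most $200k$ classes and a distribution over $\{0,1\}$-valued rewards on which every monotone algorithm with budget $N$ and $r$ rounds of at most $b$ trainings is suboptimal with probability $0.9$.*

Taking $b=1$ shows that $\Omega(\log k/\log\log k)$ trainings are necessary. For $b\ge\log k$, the theorem requires $\Omega(\log k/\log b)$ rounds, which matches Thm. 4.2(i) whenever $P\le\operatorname{poly}(k)$. Both theorems are proved in App. C.

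## 6 Conclusion

Amortized mode discovery is possible for arbitrary rewards, although a single value function does not suffice. Its cost depends on the notion of diversity. It is polylogarithmic for scaffolds, about $\sqrt n$ for Hamming distance, and about $n$ in general.

Our results are theoretical and count trainings. They do not say how hard a randomized reward is for a network to fit, and we have not optimized the number of lookups. Three questions remain open. The total count for scaffolds lies between roughly $\log k$ and $\log k\log(kn)$. The count for edit distance lies between roughly $\sqrt n$ and $n$. Finally, our lower bounds do not cover non-monotone operators combined with arbitrary shaping.

## References

- Asadi, K., Littman, M. (2017). An alternative softmax operator for reinforcement learning. *ICML*.
- Bengio, E., et al. (2021). Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*.
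- Broder, A. (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*.
- Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. *JCSS*.
- Dall'Antonia, P., et al. (2025). Boosted GFlowNets: Improving exploration via sequential learning. arXiv:2511.09677.
- Derman, E., Geist, M., Mannor, S. (2021). Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*.
- Ene, A., Im, S., Moseley, B. (2011). Fast clustering using MapReduce. *KDD*.
- Gan, Y., Zhang, Z., Tan, X. (2021). Stabilizing Q learning via soft mellowmax operator. *AAAI*.
- Geist, M., Scherrer, B., Pietquin, O. (2019). A theory of regularized Markov decision processes. *ICML*.
- Gonzalez, T. (1985). Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*.
- GX-Chen, A., et al. (2026). Using reward uncertainty to induce diverse behaviour in reinforcement learning. arXiv:2606.03962.
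- Indyk, P. (2003). Better algorithms for high-dimensional proximity problems via asymmetric embeddings. *SODA*.
- Jain, M., et al. (2022). Biological sequence design with GFlowNets. *ICML*.
- Jiralerspong, M., et al. (2025). Discrete compositional generation via general soft operators and robust reinforcement learning. arXiv:2506.17007.
- Kumabe, S. (2024). Max-distance sparsification for diversification and clustering. arXiv:2411.02845.
- Kumar, R., Moseley, B., Vassilvitskii, S., Vattani, A. (2013). Fast greedy algorithms in MapReduce and streaming. *SPAA*.
- Lo, S.-Y., et al. (2026). The optimal sampler for diverse TSP solutions: Characterization, limits, and learning. arXiv:2610.28994.
- Miltersen, P. B., Nisan, N., Safra, S., Wigderson, A. (1998). On data structures and asymmetric communication complexity. *JCSS*.
- Mossel, E., O'Donnell, R., Regev, O., Steif, J., Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*
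- Mouret, J.-B., Clune, J. (2015). Illuminating search spaces by mapping elites. arXiv:1504.04909.
- Muthukrishnan, S. (2002). Efficient algorithms for document retrieval problems. *SODA*.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Papandreou, G., Yuille, A. (2011). Perturb-and-MAP random fields. *ICCV*.
- Valiant, L., Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*.

# Appendix

## A Proof of Thm. 4.1

Refining the cut cannot decrease the number of cut states carrying a tag, and complete objects never leave the cut. The live set of an anchor therefore only shrinks during a stage.

**Lemma A.1 (Progress in one phase).** *Fix an object $x$ below an anchor. Let $f,f'$ be its cut states before and after a phase, and let $H,H'$ be their sets of live tags at those times. Conditional on the earlier phases and on the searches from $f$ being run, $|H'|\le\frac78|H|$ with probability at least $1-2Z^2e^{-t/32}$.*

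*Proof.* Under this conditioning, the $2t$ samples are independent and uniform on $H$. For $s$ at or below $f$, let $\operatorname{den}(s)=|\chi(s)\cap H|/|H|$. Call $s$ *light* if $\operatorname{den}(s)\le1/4$. If search $j$ lists a light state, let $e_j$ be the first one.

We exclude two events. First, fix $j\ne j'$. Condition on which member of each pair search $j$ picks, and on the values of those picks. This determines $e_j$, if it exists. Each pick of search $j'$ independently repeats the pick of $j$ with probability $1/2$, and is otherwise a fresh uniform tag. It is thus carried by $e_j$ with probability at most $5/8$. By Hoeffding's inequality, $e_j$ is good for $j'$ with probability at most $e^{-t/32}$. Hence the states $e_j$ that exist are distinct, except with probability $Z^2e^{-t/32}$.

Second, let $s^*$ be the deepest state on the path from $f$ to $x$ with density above $7/8$. It does not depend on the samples. By Hoeffding's inequality, it is good for every search, except with probability $Ze^{-t/32}$.

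Assume that neither exception occurs.

*Case 1: some search lists fewer than $Z$ states.* That search lists all its good states, including $s^*$. If $s^*=x$, then $x$ enters the cut and $H'$ is empty. Otherwise $f'$ lies strictly below $s^*$, so $\operatorname{den}(f')\le7/8$. Since $H'\subseteq\chi(f')\cap H$, the claim follows.

*Case 2: every search lists $Z$ states.* If some search lists no light state, then $Z$ listed states are not light. Otherwise all the $e_j$ exist and are distinct. Their parents are listed and not light, and there are at least $Z/2$ of them. In either situation, some $Z/(2(n+1))=8u$ listed non-light states have the same depth.

Let $y$ be the number of tags in $H$ carried by at least $u$ of these $8u$ states. Counting incidences gives

$$8u\cdot|H|/4\le8uy+u|H|,$$

so $y\ge|H|/8$. These states have disjoint subtrees and lie at or above the new cut. Each of the $y$ tags is therefore carried by at least $u$ new cut states and is no longer live. ∎

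**Harvests succeed.** The descent from a cut state $f$ reaches an object carrying the top-ranked tag of $\chi(f)$. These tags are uniform and independent across $f$. A tag carried by $u$ cut states is thus missed with probability at most $e^{-u/m}\le\eta/(2mS)$. Tags of complete objects in the cut are always found. With probability $1-\eta/2$, every harvest therefore finds all tags of these two kinds, including all tags that have ceased to be live.

**All tags are found.** Fix one witness object for each tag that occurs. Consider a witness whose cut state carries $D>0$ unfound tags at the start of a stage.

While its live set has more than $D/K$ tags, each sample lies in that set with probability above $1/K$. By Chernoff's bound, a block then supplies $2t$ such samples, except with probability $e^{-t/2}$. By Lemma A.1, the phase shrinks the live set by a factor $7/8$, except with total probability

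$$3Z^2e^{-t/32}\le\frac{\eta}{2mSp}.$$

With probability $1-\eta/2$, no such failure occurs for any witness or phase. Since $(7/8)^p\le1/K$, the witness's cut state carries at most $D/K$ unfound tags after the harvest. After $S$ stages it carries at most $m/K^S<1$, so its tag has been found.

**Cost.** Each stage has two rounds and $4Ktp+1$ trainings, with $t=O(\log(mn/\eta))$. After a successful harvest there are at most $mu$ anchors, and we abort if there are more. Below each anchor, at most $mu$ cut states carry a live tag. Each causes at most $Z^2$ splits in a phase. The cut thus never exceeds $1+Sp(mu)^2Z^2$ states, and all tests, searches and descents use polynomially many lookups. ∎

## B Proof of Thm. 4.2

### B.1 Scaffolds

Hash the classes pairwise independently into $10k^2$ buckets, and tag each object by its bucket and its reward. Apply Thm. 4.1 with $\eta=1/20$. Take the best object found in each bucket, and return the $k$ best of these.

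Objects in distinct buckets have distinct scaffolds. With probability at least $19/20$, the members of a fixed optimal solution occupy distinct buckets. If all tags are found, the output is then optimal. The two cost bounds follow from $K=2$ and $K=\lceil b^{1/3}\rceil$. ∎

### B.2 Reduction to covering

Let $\delta'=\delta/2-\varepsilon n$ in part (ii) and $\delta'=\delta/2$ in part (iii). One training gives $R_{\max}=\max R$, which we may assume is positive. Use the thresholds $\theta_i=(1-\varepsilon/2)^iR_{\max}$ for $i=0,1,\dots$, ending at the first $\theta_I\le\varepsilon R_{\max}/(2k)$. There are $O_\varepsilon(\log k)$ of them.

We grow a set $G$, initially empty, and stop whenever $|G|=k$. At threshold $\theta_i$, put

$$U=\{x:R(x)\ge\theta_i,\ d(x,G)>\delta/2\}.$$

While $U$ is nonempty, which one training tests, we perform a *step*. A step finds several objects of $U$ using Thm. 4.1 with $K=2$. It adds them to $G$ in turn, skipping any within distance $\delta'$ of the current $G$. Write $G',U'$ for the sets after the step. Unless we have stopped, every object found lies within $\delta'$ of $G'$.

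Let $C^*$ be optimal. For each $i$, the final $G$ has at least as many objects of reward at least $\theta_i$ as $C^*$ does. This is clear if $G$ reaches size $k$ by the end of threshold $\theta_i$. Otherwise $U$ has become empty at that threshold, and a ball of radius $\delta/2$ contains at most one member of $C^*$.

Hence the $j$-th largest reward in $G$ is at least $1-\varepsilon/2$ times that in $C^*$, whenever the latter is at least $\theta_I$. The remaining members of $C^*$ contribute at most $k\theta_I\le\varepsilon\,\mathrm{OPT}/2$. This proves the reward guarantee.

It remains to specify the steps and count them. Below, $\eta$ is a sufficiently small inverse polynomial in $kn$, so that we can take a union bound over all steps. There are at most $2^{(n+1)k}$ possible sets $G'$.

### B.3 Hamming distance

Let $\bar x=((-1)^{x_i})_i/\sqrt n$, so that $\|\bar x\|=1$ and $\langle\bar x,\bar y\rangle=1-2d(x,y)/n$. Put $f_U(z)=\max_{x\in U}\langle z,\bar x\rangle$ and

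$$\lambda=\frac{1+\sqrt{8\ln2k}}{\varepsilon^2},\qquad\xi=\tfrac14e^{-\lambda^2},\qquad J=\Big\lceil\frac{(n+1)k+\ln(1/\eta)}{\xi}\Big\rceil.$$

A step draws standard Gaussian vectors $g_1,\dots,g_J\in\mathbb R^n$. It gives each $x\in U$ the tags $(j,\lfloor\langle g_j,\bar x\rangle\rfloor)$ for $j\le J$. Finding all tags yields, for each $j$, an object with $\langle g_j,\bar x\rangle\ge f_U(g_j)-1$.

There are at most $\sum_j(2\|g_j\|+2)$ possible tags. By Markov's inequality this is $(kn)^{O_\varepsilon(1)}$, except with probability $\eta$. A step therefore costs $O_\varepsilon(\log^2(kn))$ trainings.

Call a vector $z$ *covered* by $G'$ if some $x\in U$ within $\delta'$ of $G'$ has $\langle z,\bar x\rangle\ge f_U(z)-1$. Unless we have stopped, all the $g_j$ are covered. By a union bound over $G'$, except with probability $2^{(n+1)k}e^{-\xi J}\le\eta$,

$$\Pr_g[g\text{ is not covered by }G']\le\xi,\tag{2}$$

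where $g$ is a fresh standard Gaussian vector.

For nonempty $U$, define the potential

$$\Psi(U)=\max_{w\in\mathbb R^n}\Big\{\mathbb E f_U(g+\lambda w)-\tfrac\lambda2\|w\|^2\Big\}.$$

Choosing $w=\bar x$ with $x\in U$ gives $\Psi(U)\ge\lambda/2$. The bound $f_U(z)\le\|z\|$ gives $\Psi(U)\le\lambda/2+\sqrt n$.

**Lemma B.1.** *If Eq. 2 holds and $U'\ne\emptyset$, then $\Psi(U')\le\Psi(U)-1$.*

*Proof.* Let $w$ attain $\Psi(U')$. The objective is smooth, and stationarity gives $w=\mathbb E\nabla f_{U'}(g+\lambda w)$. This lies in the convex hull of $\{\bar x:x\in U'\}$. Hence $\|w\|\le1$, and $\langle\bar c,w\rangle\le1-\delta/n$ for every $c\in G'$.

By Gaussian change of measure and Cauchy–Schwarz, $g+\lambda w$ is uncovered with probability at most $\sqrt{\xi e^{\lambda^2}}=1/2$. Some single $c\in G'$ therefore covers it with probability at least $1/(2k)$.

Put $w'=w+2\varepsilon\bar c$ and $Y=f_U(g+\lambda w')-f_U(g+\lambda w)$. Objects within $\delta'$ of $c$ satisfy $\langle\bar c,\bar x\rangle\ge1-\delta/n+2\varepsilon$. Thus, with probability at least $1/(2k)$,

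$$Y\ge2\varepsilon\lambda(1-\delta/n+2\varepsilon)-1.$$

Since $Y$ is $2$-Lipschitz in $g$, Gaussian concentration gives $\Pr[Y\ge\mathbb EY+y]\le e^{-y^2/8}$ for $y\ge0$. By the choice of $\lambda$,

$$\mathbb EY\ge2\varepsilon\lambda(1-\delta/n+2\varepsilon)-\varepsilon^2\lambda.$$

Moreover, $\frac\lambda2(\|w'\|^2-\|w\|^2)\le2\varepsilon\lambda(1-\delta/n)+2\varepsilon^2\lambda$. Evaluating the objective for $U$ at $w'$ and using $f_U\ge f_{U'}$ gives

$$\Psi(U)\ge\Psi(U')+\varepsilon^2\lambda\ge\Psi(U')+1.\qquad∎$$

Each threshold thus needs at most $\sqrt n+1$ steps, which proves (ii).

### B.4 General distances

We use the isolation method of Valiant & Vazirani (1986). Let $J=\lceil16((n+1)k+\ln(1/\eta))\rceil$. For $j\le J$ and $1\le i\le n+1$, give each $x\in U$ the tag $(j,i)$ independently with probability $2^{-i}$.

Choose $i$ with $2^{-i}|U|\in(1/4,1/2]$, and fix $W\subseteq U$ with $|W|\ge|U|/2$. With probability at least $1/16$, the tag $(j,i)$ has exactly one carrier and it lies in $W$. By a union bound over $G'$, except with probability $\eta$, every possible $U'$ of size at least $|U|/2$ contains the unique carrier of some tag.

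No found object lies in the actual $U'$, so $|U'|<|U|/2$. Each threshold needs at most $n+1$ steps of $O_\varepsilon(\log^2(kn))$ trainings, which proves (iii). ∎

## C Proofs of the lower bounds

### C.1 Nested instances

Write $n=2hL+\ell$ and $M=2^h$. States of depth $2hj$ have *level* $j$, for $0\le j\le L$. The last $\ell$ bits of an object are its *tail*.

A *label chain* consists of distributions $\mu_j$ on finite sets $\mathcal Y_j$ and Markov kernels $\Pi_j$ with $\mu_j\Pi_j=\mu_{j+1}$. We require $\mu_L$ to be uniform on $\{0,1\}^\ell$.

A *fresh subtree* at level $j$ is generated as follows. Its root receives a label from $\mu_j$. Given the label $y$ of a level-$i$ state, its level-$(i+1)$ descendants receive independent labels from $\Pi_i(y,\cdot)$. Below a level-$L$ state with label $y$, the object with tail $y$ has reward $1$ and all others have reward $0$.

Let $\mathcal I_0$ be a fresh tree with root $\sigma_0$. To obtain $\mathcal I_{j+1}$ from $\mathcal I_j$, choose a uniform level-$(j+1)$ descendant $\sigma_{j+1}$ of $\sigma_j$ and replace its subtree by an independent fresh one. The hard instance is $\mathcal I_L$.

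*Cluster* $j<L$ consists of the rewarded objects below $\sigma_j$ but not below $\sigma_{j+1}$. Cluster $L$ is the single rewarded object below $\sigma_L$. If we take one object from each cluster, at level-$L$ states chosen using only the $\sigma_j$, their tails are independent and uniform.

Call the chain *$(\tau,\gamma)$-covering* if, for all $j<L$ and all $g:\mathcal Y_{j+1}\to[0,1]$,

$$\mathbb E_{\mu_{j+1}}g\ge\tau\quad\Longrightarrow\quad\Pr_{y\sim\mu_j}[\Pi_jg(y)<\gamma]\le\tau.$$

**Lemma C.1 (Hiding).** *Consider an algorithm with budget $N$, $r\le L$ rounds and at most $B$ trainings. Put $\tau=1/(1000BL^2)$. Assume one of the following:*

*(a) the algorithm is monotone, the chain is $(\tau,\gamma)$-covering with $\gamma\le1$, and $\sqrt M\ge nN/(\gamma\tau)$;*

*(b) the algorithm is blind, all kernels are the identity, $\ell\ge0.95n$, $M\ge N/\tau$ and $2^{-n/20}\le\tau$.*

*Then, with probability $0.99$, all its rewarded outputs on $\mathcal I_L$ lie in clusters $0,\dots,r-1$.*

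*Proof.* By fixing its coins, we may assume that the algorithm is deterministic.

**Step 1: one replacement is invisible.** Condition on $\mathcal I_{j-1}$ and $\sigma_j$, or on nothing if $j=0$. The subtree of $\mathcal I_j$ below $\sigma_j$ is then fresh, with root label $y\sim\mu_j$. Fix at most $B$ trainings and a procedure making at most $N$ adaptive lookups. We claim that its answers on $\mathcal I_j$ and $\mathcal I_{j+1}$ differ with probability at most $8B\tau$.

Write $\sigma_{j+1}=\sigma_jzi$, with $z,i$ independent and uniform in $\{0,1\}^h$. The run on $\mathcal I_j$ is independent of $z$. It therefore looks at or below $\sigma_jz$ with probability at most $N/M\le\tau$. The only other values that can change are those at the ancestors of $\sigma_jz$, of which there are at most $n$. It suffices to show that, for each training, some answer at these ancestors changes with probability at most $7\tau$.

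In case (b), the replacement substitutes one uniform tail for another. At most $2^{0.9n}$ tails belong to objects with $\mu(x)\ne1$. Except with probability $2\tau$, neither tail is among them. By symmetry of the operators, the values at level $L$ and above are then unchanged.

In case (a), fix $z$. Let $W_i$ be the value at $\sigma_jzi$ in $\mathcal I_j$, and let $W_i'$ be the value of a fresh replacement there. These have the same law once $y$ is averaged out. Choose quantiles $q_i^-\le q_i^+$ of that law with

$$\Pr[W_i<q_i^-]\le\tau\le\Pr[W_i\le q_i^-],\qquad\Pr[W_i>q_i^+]\le\tau\le\Pr[W_i\ge q_i^+].$$

Except with probability $4\tau$, both $W_i$ and $W_i'$ lie in $[q_i^-,q_i^+]$.

Call $i$ *balanced* if $\Pr[W_i\le q_i^-\mid y]$ and $\Pr[W_i\ge q_i^+\mid y]$ are both at least $\gamma$. Apply the covering property to the probabilities of these two events given the label of $\sigma_jzi$. It shows that $i$ is balanced except with probability $2\tau$.

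Now condition on $y$ and on everything outside the subtree of $\sigma_jz$. The $M$ variables $W_i$ are independent. The answer at a given ancestor is a nondecreasing function $F$ of them, with values in $\{1,\dots,N\}$. Let $\Delta_i\ge0$ be the increase in $F$ when its $i$-th argument is moved from $q_i^-$ to $q_i^+$. A replacement within that interval changes $F$ only if $\Delta_i\ge1$.

For balanced $i$, comparing two independent copies of $W_i$ gives

$$\operatorname{Var}\big(\mathbb E[F\mid W_i]\big)\ge\gamma^2(\mathbb E\Delta_i)^2.$$

By independence and Bessel's inequality, $\sum_i\operatorname{Var}(\mathbb E[F\mid W_i])\le\operatorname{Var}F\le N^2$. Markov's inequality and Cauchy–Schwarz now give

$$\frac1M\sum_{i\text{ balanced}}\Pr[\Delta_i\ge1]\le\frac{N}{\gamma\sqrt M}\le\frac\tau n.$$

Summing over the ancestors and adding the earlier $6\tau$ proves the claim.

**Step 2: round elimination.** Let $\epsilon_j$ be the probability that the first $j+1$ rounds differ on $\mathcal I_j$ and $\mathcal I_{j+1}$. For $j+1\ge r$, this refers to the whole run. Step 1 gives $\epsilon_0\le8B\tau$.

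For $j\ge1$, record the trainings declared in the first $j+1$ rounds on $\mathcal I_{j-1}$. Consider the procedure that simulates those rounds on a given instance, halting if the algorithm declares different trainings. It is determined by $\mathcal I_{j-1}$, so Step 1 applies to it.

If the first $j$ rounds agree on $\mathcal I_{j-1}$ and $\mathcal I_j$, this procedure reproduces the first $j+1$ rounds on $\mathcal I_j$. If its answers also agree on $\mathcal I_j$ and $\mathcal I_{j+1}$, it reproduces them on $\mathcal I_{j+1}$ too. Hence $\epsilon_j\le\epsilon_{j-1}+8B\tau$.

The full runs on $\mathcal I_{r-1}$ and $\mathcal I_L$ therefore differ with probability at most $\sum_{j=r-1}^{L-1}\epsilon_j\le8B\tau L^2$. The output on $\mathcal I_{r-1}$ contains an object below $\sigma_r$ with probability at most $N/M^2\le\tau$. The total is less than $0.01$. ∎

### C.2 Proof of Thm. 5.1

In each case we take the least $h$ allowed by Lemma C.1, and choose $c_\varepsilon$ so that $\ell\ge0.95n$. It suffices to show two things with probability tending to $1$: representatives of the clusters are pairwise more than $\delta$ apart, and every cluster has diameter at most $\varepsilon\delta$.

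The representatives have independent uniform tails. For Hamming distance, their separation follows from Hoeffding's inequality. For edit distance, choose $\delta_0\le1/4$ so small that a ball of radius $\delta_0n$ contains at most $2^{n/2}$ strings. A given pair is then close with probability at most $2^{n/2-\ell}$. For scaffolds, let the class of an object be its last $\lceil n/2\rceil$ bits. Since edit distance is at most Hamming distance, Hamming diameter bounds serve for both.

**(i)** Use identity kernels and $B=N$. Then $h=O(\log N)$, and $2^{-n/20}\le\tau$ for large $n$. All objects of a cluster share their tail. They thus share a scaffold and have Hamming distance at most $2hL$. For small $c_\varepsilon$, this is at most $\varepsilon\delta_0n$.

**(ii)** Let $B=L$, $\varepsilon'=\varepsilon\delta_0$ and $\nu=\varepsilon'/(12L)$. Labels are uniform tails, and each kernel resamples every bit independently with probability $\nu$.

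Reverse hypercontractivity (Mossel et al., 2006) states that $\mathbb E[f\,\Pi_jg]\ge\|f\|_\nu\|g\|_\nu$ for nonnegative $f,g$. For $[0,1]$-valued functions, the right side is at least $(\mathbb Ef\,\mathbb Eg)^{1/\nu}$. Put $\gamma=\tau^{2/\nu}$, and let $f$ be the indicator of $\{\Pi_jg<\gamma\}$. If $\mathbb Eg\ge\tau$ and $\mathbb Ef>\tau$, we would get $\gamma\ge\mathbb E[f\,\Pi_jg]>\gamma$. So the chain is $(\tau,\gamma)$-covering.

We have $h=O(\log N+L\log(2L)/\varepsilon')$. Hence $2hL\le\varepsilon'n/8$ when $L\le c_\varepsilon\sqrt{n/\log n}$.

Each bit of a tail in cluster $j$ differs from the label of $\sigma_j$ independently, with probability at most $\varepsilon'/24$. By Chernoff's bound, at least $\varepsilon'n/4$ bits differ with probability at most $2^{-\varepsilon'n/4}$. There are at most $2^{\varepsilon'n/8}$ rewarded objects. With probability tending to $1$, every cluster therefore has diameter at most $\varepsilon'n/8+\varepsilon'n/2\le\varepsilon\delta$.

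**(iii)** Let $B=N$. By Hoeffding's inequality and a union bound, there is a multiset $\Gamma\subseteq\mathbb F_2^\ell$ of size $O(n/\tau^2)$ on which every nontrivial character has mean at most $\tau/2$ in absolute value. Labels are uniform tails, and each kernel adds a uniform element of $\Gamma$.

Parseval's identity gives $\operatorname{Var}(\Pi_jg)\le(\tau/2)^2\,\mathbb Eg$ for $[0,1]$-valued $g$. By Chebyshev's inequality the chain is $(\tau,\tau/2)$-covering, so $h=O(\log N)$.

Let $d$ be the distance between tails in the Cayley graph of $\Gamma$. Since $|\Gamma|\le N^{O(1)}$, we can choose $\delta=\Theta(n/\log N)$ so that a ball of radius $\delta$ contains at most $2^{\ell/2}$ tails. The representatives are then separated with probability tending to $1$. Every cluster has diameter at most $2L\le\varepsilon\delta$. ∎

### C.3 Proof of Thm. 5.2

Take $L=r$, $B=br$ and $J=4/\tau^2\le(2br)^{22}$. Define the chain backwards by $\mathcal Y_j=\mathcal Y_{j+1}^J$ and $\mu_j=\mu_{j+1}^{\otimes J}$. The kernel $\Pi_j$ selects a uniformly random coordinate.

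Then $\Pi_jg$ is an average of $J$ independent copies of $g$. If $\mathbb Eg\ge\tau$, Chebyshev's inequality gives $\Pr[\Pi_jg<\tau/2]\le4/(J\tau)=\tau$. The chain is therefore $(\tau,\tau/2)$-covering, and $h=O(\log N)$ suffices in Lemma C.1. Since $r\le\log k$, the assumption on $n$ ensures $\ell\ge\lceil\log_2100k\rceil$.

Let the scaffold of an object be its last $\lceil\log_2100k\rceil$ bits. Cluster $j$ has at most $J^{r-j}$ distinct tails. The number of rewarded scaffolds is thus at most $2J^r\le(2br)^{23r}\le k$, and an optimal solution contains a rewarded object from each of them.

The tail of cluster $r$ is uniform and independent of the other clusters. With probability at least $0.99$, no other rewarded object shares its scaffold. By Lemma C.1, the algorithm misses this object with probability at least $0.99$. When both events occur, its output is suboptimal. ∎
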